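\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bpi}{{\bm{\pi}}}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\nm}[1]{\langle #1\rangle}
\newcommand{\defi}[1]{\textbf{#1}}

\title{A Sharp Regularity Threshold for Equilibria of\\
Regularized Mean-Field Type Games}
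\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-field type games (MFTGs) model competition between finitely many large
coalitions. For mean field games with Lipschitz data, strong entropy
regularization makes equilibrium computation a contraction. We show that this
principle fails for MFTGs, and we determine what replaces it. We consider finite
space, discounted MFTGs and stationary equilibria that hold from every initial
distribution and use no common randomization. Suppose that the reference dynamics
contracts at rate $\lambda<1$ and that the $k$-th derivatives of the data are at
most $M^{k+1}k!\,q^{k(k-1)/2}$, with $q\ge1$. A temperature depending only on
$(q,\lambda,M)$ guarantees an equilibrium, for every $M$, if and only if
$q\lambda<1$. The same threshold governs Nash value iteration. We also construct a
single model, with two coalitions and $C^\infty$ rewards, that has no equilibrium
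at any positive temperature and any discount factor in $(0,1)$. When $q\lambda<1$
and the temperature is high, the equilibrium is smooth and is an
$O(1/N)$-equilibrium for coalitions of size $N$. If moreover $(q,\lambda,M)$, the
discount factor and the number of coalitions are fixed, an
$\varepsilon$-equilibrium can be computed with a number of real operations that is
linear in the size of a program for the model and polynomial in $1/\varepsilon$.
\end{abstract}

\section{Introduction}

Many large systems consist of a few groups whose members cooperate with each other
and compete with the other groups. When the groups are large, each can be
described by the distribution of its members' states. This leads to mean-field
type games (MFTGs)~\cite{tembine}. In a mean field game (MFG), no player can move
the population distribution. In a mean field control (MFC) problem, one planner
moves all of it. In an MFTG, several planners move it, and each reacts to the
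others.

Shao, Shen and Lauri\`ere~\cite{ssl} introduced reinforcement learning (RL) methods
for finite space MFTGs with general dynamics and rewards. Their guarantees are
conditional on properties of the solution. The finite-population estimate needs
Lipschitz policies, and the quantization estimate needs a Lipschitz value function.
Convergence of Nash Q-learning needs the condition of Hu and Wellman~\cite{hw} on
every stage game encountered during learning. This leaves a basic question: under
which conditions \emph{on the model} does a regular equilibrium exist, and when can
it be computed efficiently?

For MFGs there is a standard answer. One adds an entropy term with a large enough
weight, called the temperature. With Lipschitz data, and a finite horizon or a
suitable stability condition, the fixed point map is then a
contraction~\cite{cui,anahtarci}. One might expect the same for MFTGs. We prove that
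even $C^\infty$ data and arbitrarily fast mixing are not enough.

The obstruction is a loss of derivatives. The policy of a coalition depends on the
gradient of its value function. This policy affects the values of the \emph{other}
coalitions at first order, and no envelope theorem cancels the effect. Each step of
dynamic programming therefore differentiates once more. A useful caricature is the
operator $u\mapsto\tau^{-1}u'(\lambda\,\cdot)$, where $\tau$ is the temperature and
$\lambda$ is the mixing rate. Its $n$-th iterate is
$\tau^{-n}\lambda^{n(n-1)/2}u^{(n)}(\lambda^n\,\cdot)$. This suggests comparing the
growth of the derivatives of the data with $\lambda^{-n(n-1)/2}$. We show that this
comparison is exact for the nonlinear game.

{\bf Main contributions.} All results concern entropy-regularized games, and
equilibria in the sense of Definition~\ref{def:eq}: they are stationary, hold from
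every initial distribution, and use no common randomization.
\begin{enumerate}[leftmargin=0.6cm,itemsep=1pt]
\item We consider models with mixing rate $\lambda<1$ whose $k$-th derivatives are
at most $M^{k+1}k!\,q^{k(k-1)/2}$. If $q\lambda<1$, a temperature depending only on
$(q,\lambda,M)$ ensures that a smooth equilibrium exists and that Nash value
iteration converges to it. If $q\lambda\ge1$ and $M\ge2$, then at every temperature
some model of the class has no equilibrium (Theorem~\ref{thm:main}).
\item We give one $C^\infty$ model, with two coalitions and decoupled dynamics,
that has no equilibrium at any temperature $\tau>0$ and discount factor
$\gamma\in(0,1)$ (Theorem~\ref{thm:smooth}).
\item For $q\lambda<1$ and high temperature, we give an algorithm that needs no
quantization. For a fixed class, discount factor and number of coalitions, its cost
in real operations is linear in the size of a program for the model and polynomial
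in the inverse accuracy (Theorem~\ref{thm:algo}). In this regime we deduce a
polynomial sample complexity for multi-affine models with a fixed number of
coalitions, and a $1/N$ bound for finite coalitions
(Corollaries~\ref{cor:learn} and~\ref{cor:finite}).
\end{enumerate}

Section~\ref{sec:model} defines the games. Section~\ref{sec:threshold} states the
threshold. Section~\ref{sec:algo} presents the algorithm and its consequences, and
Section~\ref{sec:examples} describes the games without equilibria.
Section~\ref{sec:conclusion} discusses related work and limitations. Complete proofs
are in the appendices.

\section{Definition of the model}\label{sec:model}

We use the model of~\cite{ssl} with an entropy term. Each coalition consists of
\defi{agents} and is directed by a \defi{central player}.

\subsection{Finite-population $m$-coalition game}

Coalition $i\in[m]$ has finite state and action spaces $S^i$ and $A^i$. Let
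$\bar S=\prod_i\Delta(S^i)$. A \defi{model} specifies transition kernels
$p^i(\cdot|x,a,\mu)$ and bounded rewards $r^i(x,a,\mu)$, for $x\in S^i$, $a\in A^i$,
$\mu\in\bar S$. It also specifies \defi{reference policies}
$\pi^i_\rf(\cdot|x)\in\Delta(A^i)$ with full support. A \defi{game} is a model
together with a \defi{temperature} $\tau>0$ and a discount factor $\gamma\in(0,1)$.

In the finite-population game, coalition $i$ has $N_i$ agents, and $\mu$ is the
profile of empirical distributions. An agent of coalition $i$ in state $x$ who uses
the action distribution $\beta$ draws $a\sim\beta$, receives
$r^i(x,a,\mu)-\tau\KL(\beta\|\pi^i_\rf(\cdot|x))$, and moves according to
$p^i(\cdot|x,a,\mu)$. Given the past, different agents make independent draws. A
coalition maximizes the expected discounted average reward of its agents.

\subsection{Mean-field type game}

In the MFTG, the state is $\mu\in\bar S$ and central player $i$ chooses
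$\alpha^i\in\bar A^i=\Delta(A^i)^{S^i}$. The reward and the next state are
\begin{align*}
\bar r^i(\mu,\alpha^i)&=\sum_x\mu^i(x)\Big[\sum_a\alpha^i(a|x)r^i(x,a,\mu)
 -\tau\KL\big(\alpha^i(\cdot|x)\|\pi^i_\rf(\cdot|x)\big)\Big],\\
\bar F^i(\mu,\alpha)&=\sum_{x,a}\mu^i(x)\alpha^i(a|x)p^i(\cdot|x,a,\mu).
\end{align*}
A \defi{policy} is any map $\pi^i:\bar S\to\bar A^i$; no regularity is required. For
a profile $\bpi$, let $v^i_\bpi(\mu)$ be the discounted sum of rewards of player $i$
starting from $\mu$.

\begin{definition}[Exploitability and equilibrium]\label{def:eq}
The \defi{exploitability} $\cE(\bpi)$ is the supremum, over players $i$, initial
states $\mu$ and sequences of actions of player $i$, of her gain over
$v^i_\bpi(\mu)$ when the others follow $\bpi^{-i}$. The profile is an
\defi{equilibrium} if $\cE(\bpi)=0$.
\end{definition}

The dynamics is deterministic. By dynamic programming, deviations to action
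sequences, to history-dependent strategies and to policies all give the same
supremum. This is therefore the equilibrium of \cite[Definition~2.6]{ssl} for
deterministic mean-field policies. Agents randomize independently, but central
players do not randomize.

\subsection{Stage game equilibria}

For $v:\bar S\to\RR^m$, the \defi{stage game} $\Gamma(\mu,v)$ has payoffs
\[
Q^i_v(\mu,\alpha)=\bar r^i(\mu,\alpha^i)+\gamma v^i(\bar F(\mu,\alpha)).
\]
Actions of player $i$ that agree on the support of $\mu^i$ are identified. We use
two standard facts. The first follows from a one-step deviation, and the second from
summing the inequalities along a trajectory.
\begin{enumerate}[label=(F\arabic*),itemsep=1pt]
\item\label{F1} For every $\mu$, the profile $\bpi(\mu)$ is a pure
$\cE(\bpi)$-equilibrium of $\Gamma(\mu,v_\bpi)$, with payoff $v_\bpi(\mu)$.
\item\label{F2} Suppose that $v$ is bounded and that, for all $i,\mu,\alpha^i$,
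\[
Q^i_v(\mu,\alpha^i,\bpi^{-i}(\mu))\le v^i(\mu)+\eta,\qquad
Q^i_v(\mu,\bpi(\mu))\ge v^i(\mu)-\eta .
\]
Then $\cE(\bpi)\le2\eta/(1-\gamma)$ and $\|v_\bpi-v\|_\infty\le\eta/(1-\gamma)$.
\end{enumerate}

\section{Nash value iteration and the regularity threshold}\label{sec:threshold}

\subsection{Nash value iteration}

Set $v_0=0$. Given $v_n$, choose for each $\mu$ a pure equilibrium $\bpi_n(\mu)$ of
$\Gamma(\mu,v_n)$, and let $v_{n+1}(\mu)$ be its payoff vector. We call this
\defi{Nash value iteration}. It is the synchronous form of Nash Q-learning, with
unit learning rate and no quantization. It \defi{breaks down} if some stage game has
no pure equilibrium.

\subsection{Classes of models}

Let $E$ be the space of $h=(h^1,\dots,h^m)$ with $h^i\in\RR^{S^i}$ and
$\sum_xh^i(x)=0$, and let $\|h\|=\max_i\|h^i\|_1$. Functions on $\bar S$ are
differentiated along $E$, and smooth means $C^\infty$ up to the boundary. The
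\defi{reference dynamics} is $F_\rf(\mu)=\bar F(\mu,\bpi_\rf)$. For $q\ge1$,
$\lambda\in(0,1)$ and $M\ge1$, let $\cG(q,\lambda,M)$ be the class of models
satisfying the following assumption. The numbers of coalitions, states and actions
are arbitrary.

\begin{assumption}\label{assm}
{\bf (a)} There is a norm $|\cdot|$ on $E$, with $\|h\|\le|h|\le M\|h\|$, such that
$|F_\rf(\mu)-F_\rf(\nu)|\le\lambda|\mu-\nu|$ for all $\mu,\nu\in\bar S$.\\
{\bf (b)} Each map $f=r^i(x,a,\cdot)$ and each map $f=p^i(\cdot|x,a,\cdot)$ is smooth,
and
\[
\sup_\mu\|D^kf(\mu)\|\le M^{k+1}\,k!\,q^{k(k-1)/2}\qquad\text{for all }k\ge0 .
\]
Operator norms are taken with respect to $\|\cdot\|$, and to $\ell^1$ for the values
of $p^i$.
\end{assumption}

Analytic data satisfy (b) with $q=1$. Gevrey data, for which
$\|D^kf\|\le C^{k+1}(k!)^s$ for some $C$ and $s$, satisfy (b) for every $q>1$ with a
suitable $M$. If the kernels do not depend on $\mu$ and the reference chains $P^i$
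are irreducible and aperiodic, then (a) holds with
$|h|=\sup_{t\ge0}\lambda^{-t}\|hP^t\|$, for $\lambda$ close to $1$ and $M$ large. This
covers games on connected grids with moving costs and bilinear interactions, such as
the predator--prey game of~\cite{ssl}.

\subsection{Analysis of Nash value iteration}

\begin{theorem}[Sharp threshold]\label{thm:main}
Let $q\ge1$ and $\lambda\in(0,1)$.
\begin{enumerate}[label={\bf(\alph*)},leftmargin=0.8cm]
\item Suppose that $q\lambda<1$ and let $M\ge1$. There are constants $\tau_0$, $C$
and $\theta<1$, depending only on $(q,\lambda,M)$, such that the following holds for
every model in $\cG(q,\lambda,M)$, every $\tau\ge\tau_0$ and every $\gamma\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item Each stage game of Nash value iteration has exactly one equilibrium, even if
mixed strategies are allowed, and it is pure.
\item The iterates $v_n$ converge uniformly to the value $v_*$ of an equilibrium
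$\bpi_*$. With a suitable definition of $\bpi_n$ at unoccupied states,
$\bpi_n\to\bpi_*$ uniformly and $\cE(\bpi_n)\le C\theta^n/(1-\gamma)$.
\item Both $\bpi_*$ and $v_*$ are smooth. Moreover $\|Dv_*\|,\|D^2v_*\|\le C$, and
each $\pi^i_*(\cdot|x,\cdot)$ is $(C/\tau)$-Lipschitz.
\end{enumerate}
\item Suppose that $q\lambda\ge1$. For every $\tau>0$ and $\gamma\in(0,1)$ there is a
model in $\cG(q,\lambda,2)$, with two states and two actions per coalition, for which
$\inf_\bpi\cE(\bpi)>0$ and Nash value iteration breaks down.
\end{enumerate}
\end{theorem}

In particular, every model with contracting reference dynamics and Gevrey data has a
smooth equilibrium at high temperature. The model in (b) depends on $\tau$ and
$\gamma$, and its number of coalitions grows linearly with $\tau$. In the $C^\infty$
category, one small model works for all parameters.

\begin{theorem}[Smoothness is not enough]\label{thm:smooth}
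For every $\lambda\in(0,1)$ there is a model with two coalitions, each with eight
states and two actions, that has the following properties. Its kernels do not depend
on $\mu$, its reference dynamics is $\lambda$-Lipschitz for $\|\cdot\|$, and its
rewards are $C^\infty$. For every $\tau>0$ and every $\gamma\in(0,1)$, the game has no
equilibrium.
\end{theorem}

\begin{proof}[Sketch of the proof of Theorem~\ref{thm:main}(a)]
We weight the $k$-th Taylor coefficients of a function by $t^kq^{-k(k-1)/2}$.
Differentiation costs a factor $q$ in the radius $t$, and composition with the
dynamics gains a factor close to $\lambda$. When $q\lambda<1$, the gain pays for the
lost derivative. The iteration then preserves a ball at one radius and is a
contraction at a second radius. The details are in Appendix~\ref{app:pos}. The
negative results are explained in Section~\ref{sec:examples}.
\end{proof}

\begin{remark}[Weak interaction]
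Part (a) also gives a smooth equilibrium at any fixed $\tau$ and $\gamma$ when the
interaction is weak. Suppose that $p$ does not depend on $\mu$, that the reference
chains are irreducible and aperiodic, and that $r=r_0(x,a)+\vartheta r_1(x,a,\mu)$ with
$r_1$ analytic. Let $V^i$ and $\pi^i_1$ be the optimal value and policy of the
regularized single-agent problem with reward $r_0^i$. Then
$\tau\log(\pi_1^i/\pi^i_\rf)=r^i_0+\gamma p^iV^i-V^i$. By telescoping, the payoff equals
$\sum_x\mu^i_0(x)V^i(x)$ plus the payoff for the reward $\vartheta r_1$ and the
reference policy $\pi_1$. Dividing by $|\vartheta|\neq0$ gives a game at temperature
$\tau/|\vartheta|$, and (a) applies for small $|\vartheta|$.
\end{remark}

\section{Scalable computation and learning}\label{sec:algo}

A grid on $\bar S$ has a size exponential in the number of states. We instead store
policies and values as programs. A \defi{program} is a straight-line program with real
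constants and gates $+,-,\times,\div,\exp,\log$, whose denominators are nonzero and
whose logarithms have positive arguments on $\bar S$. Its size counts inputs, gates and
outputs. Real operations have unit cost.

Given a map $z$ from $\bar S$ to real arrays indexed by $(i,x,a)$, define
\[
\pi^i_z(a|x,\mu)\propto\pi^i_\rf(a|x)\,e^{z^i_{x,a}(\mu)/\tau},\qquad
G_z(\mu)=\bar F(\mu,\bpi_z(\mu)),\qquad R^i_z(\mu)=\bar r^i(\mu,\pi^i_z(\mu)).
\]
Let $e^i$ be the uniform distribution on $S^i$, and let $\iota_i$ place a vector in the
$i$-th block of $E$. The evaluation and improvement operators are
\begin{align}
T(v,z)&=R_z+\gamma\,v\circ G_z,\label{eq:T}\\
\Lambda(v,z)^i_{x,a}(\mu)&=r^i(x,a,\mu)
 +\gamma\,Dv^i(G_z(\mu))\big[\iota_i\big(p^i(\cdot|x,a,\mu)-e^i\big)\big].\label{eq:L}
\end{align}

\paragraph{Algorithm 1 (Differentiated policy iteration).}
The inputs are integers $K$ and $n_*$. Start from $w_0=0$ and $z_0=0$. For
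$n=0,\dots,n_*-1$:
\begin{enumerate}[itemsep=0pt]
\item Form a program for $w_{n+1}$, obtained by applying $T(\cdot,z_n)$ to $w_n$ exactly
$K$ times.
\item Form a program for $z_{n+1}=\Lambda(w_{n+1},z_n)$, using reverse-mode
differentiation.
\end{enumerate}
The output is a program for $\bpi_{z_{n_*}}$.

\begin{theorem}[Complexity]\label{thm:algo}
Let $q\lambda<1$. There are $\tau_0$ and $C$, depending only on $(q,\lambda,M)$, with the
following property. Consider a model in $\cG(q,\lambda,M)$ for which a program of size
$L$ computes all entries of $r$ and $p$ from $\mu$. Let $\varepsilon,\gamma\in(0,1)$. For
suitable $K$ and $n_*$, Algorithm~1 outputs a profile with exploitability at most
$\varepsilon$. Its running time and the size of its output are at most
\[
L\Big(\frac{C}{(1-\gamma)\varepsilon}\Big)^{C\log(2m)}\ \text{ if }\tau\ge\tau_0,
\qquad
\frac{C\,m\log(2m)\,L}{(1-\gamma)\varepsilon}\ \text{ if }\tau\ge Cm\log(2m).
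\]
\end{theorem}

The output is a single feedback policy, valid on all of $\bar S$. Within a class, the
numbers of states and actions enter only through $L$.

We next consider an unknown model. It is \defi{multi-affine} if $r$ and $p$ are affine in
each $\mu^j$ separately, as they are for pairwise interactions. A \defi{simulator}, queried
at $(i,x,a,\mu)$, returns a sample of the next state and an unbiased reward sample in
$[-M,M]$, independently across queries. The reference policies and the class are known.
Put $d=\prod_j|S^j|\cdot\sum_i|S^i||A^i|$.

\begin{corollary}[Learning]\label{cor:learn}
Fix $m$, $\lambda<1$ and $M$. There are $\tau_0$ and $C$ such that the following holds for
every multi-affine model in $\cG(1,\lambda,M)$ with $m$ coalitions, every $\tau\ge\tau_0$ and
all $\varepsilon,\beta,\gamma\in(0,1)$. With at most
\[
\frac{C\,d\,(\max_i|S^i|+\log(d/\beta))}{(1-\gamma)^2\varepsilon^2}
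\]
queries, and a number of operations polynomial in this quantity, one finds a profile whose
exploitability is at most $\varepsilon$ with probability at least $1-\beta$.
\end{corollary}

\begin{corollary}[Finite coalitions]\label{cor:finite}
In the setting of Theorem~\ref{thm:main}(a), let all agents of the finite-population game
follow $\bpi_*$. From any initial configuration, a coalition can gain at most
$\frac{C}{1-\gamma}\sum_jN_j^{-1}$ by deviating, where $C$ depends only on $(q,\lambda,M)$.
The deviating agents may use different policies that depend on the full history.
\end{corollary}

The corresponding bound in \cite[Theorem~2.4]{ssl} concerns unregularized games. It is of
order $\max_i|S^i|\sqrt{|A^i|/N_i}$, and it requires Lipschitz policies and
$\gamma(1+L_\pi+L_p)<1$. The three results above are proved in Appendix~\ref{app:algo}.

\section{Games without equilibria}\label{sec:examples}

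In both examples the actions are $\pm1$ and the reference policies are uniform. We write
$b=(1-\lambda)/2$, and primes on state variables denote their next values. From now on, $\pi$
without an index is the usual constant.

\paragraph{Example 1: A chain of differentiators.}
This example proves Theorem~\ref{thm:main}(b). Given $\tau$ and $\gamma$, set
\begin{equation}\label{eq:param}
\kappa=\frac{2\gamma^2b^2}{\pi\tau},\qquad
n=1+\Big\lfloor\max\Big\{\frac\pi b,\frac e{\kappa\lambda}\Big\}\Big\rfloor,\qquad
\omega=n\lambda^{-n},\qquad A=e^{-n}\lambda^{n(n+1)/2},
\end{equation}
and $g(x)=A\sin(\omega x)$. For each $k\in\{0,\dots,n\}$ there is a \emph{pair} of coalitions
$(k,\sigma)$, $\sigma=\pm1$, and a \emph{clock} coalition. All have state space $\{-1,+1\}$.
Let $x^{k,\sigma}$ be the mean state of $(k,\sigma)$, and let $c_k$ be the mass of $+1$ in
clock $k$. Put
\[
x_k=\tfrac12(x^{k,+}+x^{k,-}),\qquad d_k=\tfrac12(x^{k,+}-x^{k,-}),\qquad
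x_{n+1}=c_{n+1}=d_{-1}=0 .
\]
An agent of $(k,\sigma)$ who plays $a$ moves to a random state with mean
$\lambda x_{k+1}+(1-\lambda)a$. An agent of clock $k$ moves to $+1$ with probability
$\lambda c_{k+1}$. If $a^{k,\sigma}$ denotes the mean action of $(k,\sigma)$, then
\begin{equation}\label{eq:dyn1}
x_k'=\lambda x_{k+1}+b(a^{k,+}+a^{k,-}),\qquad d_k'=b(a^{k,+}-a^{k,-}),\qquad
c_k'=\lambda c_{k+1}.
\end{equation}
The reward is $0$ for clocks, $\sigma c_0\,g(x_0)$ for $(0,\sigma)$, and $\sigma d_{k-1}$ for
$(k,\sigma)$ with $k\ge1$.

The two members of a pair pull in opposite directions. Their actions cancel in $x_k$, but
they record in $d_k$ the derivative of their continuation value. This derivative is the reward
of the next pair. The tiny oscillation $g$ is thus differentiated repeatedly, until some pair
faces a version of matching pennies. Appendix~\ref{app:chain} gives the proof.

\paragraph{Example 2: Two coalitions and all temperatures.}
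This example proves Theorem~\ref{thm:smooth}. The coalitions are $\sigma=\pm1$, and both have
state space $\{\pm1\}\times\{\pm1\}\times\{0,1\}$. Under action $a$, the state
$(\xi_1,\xi_2,\xi_3)$ moves to $(\xi_1,a,\xi_3)$ with probability $\lambda$, and to $(a,a,0)$
otherwise. Let $x$ be the mean of $\xi_1$, averaged over the two coalitions. Let $y^\sigma$ and
$c^\sigma$ be the means of $\xi_2$ and $\xi_3$ in coalition $\sigma$, and let $c=(c^+,c^-)$. If
$a^\sigma$ is the mean action, then
\begin{equation}\label{eq:dyn2}
x'=\lambda x+b(a^++a^-),\qquad (y^\sigma)'=a^\sigma,\qquad c'=\lambda c .
\end{equation}
The rewards have the form
\begin{equation}\label{eq:rew2}
r^\sigma=\sum_{n\ge2}\Big[\eta_n\,\chi_n(c)\,y^{-\sigma}
 +\sigma\,\omega_n^{-n}\,\psi_n(c)\sin(\omega_nx)\Big].
\end{equation}
The cutoff functions $\chi_n,\psi_n$ are supported in a sector of the $c$-plane, and the sectors
for different $n$ are disjoint. Since $c$ moves along a ray, only one term is active along a
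trajectory. In the $n$-th sector, the two coalitions differentiate each other's values $n-1$
times. This rules out equilibria for a compact set of parameters $(\tau,\gamma)$, and these sets
exhaust all parameters. Appendix~\ref{app:smooth} gives the proof.

\section{Conclusion}\label{sec:conclusion}

{\bf Summary.} For classes of mixing MFTGs, a uniform amount of entropy regularization guarantees
an equilibrium exactly when $q\lambda<1$. In that regime the equilibrium has the Lipschitz
regularity assumed in earlier work, and it can be computed without a grid. For $C^\infty$ data,
no amount of regularization need suffice.

{\bf Related works.} RL methods for linear-quadratic MFTGs~\cite{chlt,zaman} work within a
finite-dimensional family of policies, where no derivatives are lost. Lambrecht and
Lauri\`ere~\cite{ll} allow common noise and randomization by the central players, and they obtain
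stationary equilibria under the hypotheses of an existence theorem for Markov games. Saldi, Arslan
and Y\"uksel~\cite{say} construct approximate equilibria under setwise continuity of the kernel,
which deterministic mean-field transitions generally lack. Guan, Afshari and
Tsiotras~\cite{guan} show that unregularized zero-sum games between large teams may have no
equilibrium. Other non-existence results for dynamic games include~\cite{py,hrr,levy}. The examples
of~\cite{hrr,levy} also exclude mixed strategies, which ours do not. The new feature of our examples
is that they survive arbitrarily strong regularization and mixing, and that the first one matches a
positive result exactly.

The appearance of policy derivatives in equilibrium conditions is well known in economics.
Kohlberg~\cite{kohlberg} showed that differentiable stationary equilibria can fail to exist in a
growth model. Judd~\cite{judd} studied smooth equilibria of a one-dimensional model by perturbation
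in a Banach space, and Maliar and Maliar~\cite{maliar} discuss the numerical difficulties in such
models. Bressan and Shen~\cite{bs} found a related ill-posedness in differential games. The
caricature in the introduction is related to the functional differential equation of~\cite{km}. Our
weights are the $q$-Gevrey weights of the theory of $q$-difference equations~\cite{bezivin}, and we
use them through the classical method of majorants. Algorithm~1 combines modified policy
iteration~\cite{ps} with the cheap gradient principle~\cite{baur,gw}. The second-order argument for a
$1/N$ rate is classical; see~\cite{gast}. To our knowledge, the threshold $q\lambda=1$ is new.

{\bf Limitations and future directions.} The positive results need a high temperature or a weak
interaction, and we have not optimized $\tau_0$. The threshold is a statement about classes of models.
An individual model with $q\lambda\ge1$ may have an equilibrium, and we do not know the threshold when
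the number of coalitions is fixed. The negative results do not exclude equilibria with common
randomization, or equilibria from one prescribed initial distribution. The exploitability gap in
Theorem~\ref{thm:main}(b) is positive but may be very small. We do not treat non-mixing dynamics or
finite-precision arithmetic. We also make no claim about the quantized algorithm or the deep RL
algorithm of~\cite{ssl}.

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem{anahtarci} B. Anahtarci, C. D. Kariksiz and N. Saldi. Q-learning in regularized mean-field games. \emph{Dyn. Games Appl.} 13, 2023.
\bibitem{baur} W. Baur and V. Strassen. The complexity of partial derivatives. \emph{Theoret. Comput. Sci.} 22, 1983.
\bibitem{bezivin} J.-P. B\'ezivin. Sur les \'equations fonctionnelles aux $q$-diff\'erences. \emph{Aequationes Math.} 43, 1992.
\bibitem{bs} A. Bressan and W. Shen. Semi-cooperative strategies for differential games. \emph{Internat. J. Game Theory} 32, 2004.
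\bibitem{chlt} R. Carmona, K. Hamidouche, M. Lauri\`ere and Z. Tan. Policy optimization for linear-quadratic zero-sum mean-field type games. \emph{IEEE CDC}, 2020.
\bibitem{cui} K. Cui and H. Koeppl. Approximately solving mean field games via entropy-regularized deep reinforcement learning. \emph{AISTATS}, 2021.
\bibitem{gast} N. Gast. Expected values estimated via mean-field approximation are $1/N$-accurate. \emph{Proc. ACM Meas. Anal. Comput. Syst.} 1, 2017.
\bibitem{gw} A. Griewank and A. Walther. \emph{Evaluating Derivatives}, 2nd ed. SIAM, 2008.
\bibitem{guan} Y. Guan, M. Afshari and P. Tsiotras. Zero-sum games between large-population teams: reachability-based analysis under mean-field sharing. arXiv:2303.12243.
\bibitem{hrr} C. Harris, P. Reny and A. Robson. The existence of subgame-perfect equilibrium in continuous games with almost perfect information: a case for public randomization. \emph{Econometrica} 63, 1995.
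\bibitem{hw} J. Hu and M. P. Wellman. Nash Q-learning for general-sum stochastic games. \emph{J. Mach. Learn. Res.} 4, 2003.
\bibitem{judd} K. L. Judd. Existence, uniqueness, and computational theory for time consistent equilibria: a hyperbolic discounting example. Working paper, 2004.
\bibitem{km} T. Kato and J. B. McLeod. The functional-differential equation $y'(x)=ay(\lambda x)+by(x)$. \emph{Bull. Amer. Math. Soc.} 77, 1971.
\bibitem{kohlberg} E. Kohlberg. A model of economic growth with altruism between generations. \emph{J. Econom. Theory} 13, 1976.
\bibitem{ll} G. Lambrecht and M. Lauri\`ere. Discrete-time mean field type games: probabilistic setup. arXiv:2512.24313.
\bibitem{levy} Y. Levy. Discounted stochastic games with no stationary Nash equilibrium: two examples. \emph{Econometrica} 81, 2013. Corrigendum with A. McLennan, \emph{Econometrica} 83, 2015.
\bibitem{maliar} L. Maliar and S. Maliar. Ruling out multiplicity of smooth equilibria in dynamic games: a hyperbolic discounting example. \emph{Dyn. Games Appl.} 6, 2016.
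\bibitem{py} B. Peleg and M. E. Yaari. On the existence of a consistent course of action when tastes are changing. \emph{Rev. Econom. Stud.} 40, 1973.
\bibitem{ps} M. L. Puterman and M. C. Shin. Modified policy iteration algorithms for discounted Markov decision problems. \emph{Management Sci.} 24, 1978.
\bibitem{say} N. Saldi, G. Arslan and S. Y\"uksel. General-sum Markov games with Borel spaces: existence of approximate Nash equilibria via finite model approximations under setwise or weak continuity. arXiv:2411.10805.
\bibitem{ssl} K. Shao, J. Shen and M. Lauri\`ere. Reinforcement learning for finite space mean-field type games. arXiv:2409.18152.
\bibitem{tembine} H. Tembine. Mean-field-type games. \emph{AIMS Math.} 2, 2017.
\bibitem{zaman} M. A. uz Zaman, A. Koppel, M. Lauri\`ere and T. Ba\c{s}ar. Independent RL for cooperative-competitive agents: a mean-field perspective. Preprint, 2024.
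\end{thebibliography}

\appendix

\section{Proof of existence and convergence}\label{app:pos}

We prove Theorem~\ref{thm:main}(a). Throughout, $C$ denotes constants depending only on
$(q,\lambda,M)$, and $\tau\ge1$ is taken large in terms of these parameters.

\subsection{Weighted norms}

In this appendix, the arguments of derivatives are measured with $|\cdot|$. The bounds in
Assumption~\ref{assm}(b) remain valid because $|h|\ge\|h\|$. For a smooth map $f$ from
$\bar S$ to a finite-dimensional normed space, put
\[
f_k=\frac1{k!}\sup_\mu\|D^kf(\mu)\|,\qquad \rho_k=q^{-k(k-1)/2},\qquad
[f]_t=\sum_{k\ge1}f_k\rho_kt^k,\qquad \nm f_t=f_0+[f]_t .
\]
Values and arrays carry the maximum norm. The family $p$ carries the maximum of the $\ell^1$
norms of its members. For maps into $\bar S$ or $E$, we use $|\cdot|$ on the target unless
stated otherwise.

The norm $\nm\cdot_t$ is complete, and convergence in it implies uniform convergence of each
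derivative. By Fatou's lemma, balls for $[\cdot]_t$ or $\nm\cdot_t$ are closed under convergence
in $\nm\cdot_{t'}$, for any $t'>0$. We also have
\begin{equation}\label{eq:scale}
[f]_{ut}\le u[f]_t\qquad(0\le u\le1).
\end{equation}

\begin{lemma}\label{lem:calc}
{\bf (i)} If $B$ is bilinear, then $\nm{B(f,g)}_t\le\|B\|\nm f_t\nm g_t$.\\
{\bf (ii)} If $G:\bar S\to\bar S$ and $[G]_t\le t'$, then $[f\circ G]_t\le[f]_{t'}$ and
$\nm{f\circ G}_t\le\nm f_{t'}$.\\
{\bf (iii)} If $qt'<t$, then $\nm{Df}_{t'}\le[f]_t/(t-qt')$.
\end{lemma}

\begin{proof}
(i) Use the Leibniz rule and $\rho_{j+k}\le\rho_j\rho_k$.

(ii) For $k\ge1$, the Fa\`a di Bruno formula gives
\[
(f\circ G)_k\le\sum_{l\ge1}f_l\sum_{\substack{k_1+\dots+k_l=k\\k_1,\dots,k_l\ge1}}
G_{k_1}\cdots G_{k_l}.
\]
For each term,
$\rho_k=\rho_{k_1}\cdots\rho_{k_l}\,q^{-\sum_{i<j}k_ik_j}\le\rho_l\,\rho_{k_1}\cdots\rho_{k_l}$.
Multiplying by $\rho_kt^k$ and summing gives $[f\circ G]_t\le\sum_{l\ge1}f_l\rho_l[G]_t^l$. Also
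$(f\circ G)_0\le f_0$.

(iii) We have $(Df)_k=(k+1)f_{k+1}$ and $\rho_k=q^k\rho_{k+1}$. With $u=qt'/t<1$,
\[
\nm{Df}_{t'}=\frac1t\sum_{k\ge0}(k+1)u^k\,f_{k+1}\rho_{k+1}t^{k+1}.
\]
Finally $(k+1)u^k\le\sum_{j\le k}u^j\le1/(1-u)$.
\end{proof}

\subsection{Invariant balls}

Fix $\lambda_1\in(\lambda,1/q)$ and let $t_0=1/(2M)$. By Assumption~\ref{assm}(b),
$\nm r_{t_0}\le2M$ and $\nm p_{t_0}\le2M$. The identity map of $\bar S$, with target norm
$\|\cdot\|$, has norm at most $2$ at radius $t_0$. Lemma~\ref{lem:calc}(i) gives
$\nm{R_0}_{t_0}\le4M$ and $[F_\rf]_{t_0}\le4M^2$. Since $(F_\rf)_1\le\lambda$, we get
$[F_\rf]_t\le\lambda t+4M^2(t/t_0)^2$ for $t\le t_0$. We can thus fix $\delta\le t_0$, depending
only on $(q,\lambda,M)$, such that
\[
[F_\rf]_\delta\le\tfrac12(\lambda+\lambda_1)\delta .
\]
Define
\[
s=\frac\delta q,\qquad B_1=\frac{4M+1}{1-\lambda_1},\qquad
B_2=2M+\frac{3M^2B_1}{\delta(1-q\lambda_1)},
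\]
and let $\cV=\{v:[v]_\delta\le B_1\}$ and $\cZ=\{z:\nm z_\delta\le B_2\}$.

We first estimate the dependence on $z$. Array-valued maps form a Banach algebra under
$\nm\cdot_t$ and the entrywise product. The operator
$(Pz)^i_{x,a}=\sum_{a'}\pi^i_\rf(a'|x)z^i_{x,a'}$ has norm one. Put
\[
\phi(z)=e^z/Pe^z,\qquad \Psi(z)=P(z\,\phi(z))-\log Pe^z .
\]
Then $\bpi_z=\bpi_\rf\,\phi(z/\tau)$, and $\Psi(z/\tau)$ is the array of relative entropies of
$\bpi_z$. Since $e^{1/2}-1<1$, the power series of $\phi$ and $\Psi$ converge absolutely for
$\nm z_t\le1/2$, with universal majorants. The series of $\Psi$ has no constant or linear term. So
for $\nm z_t,\nm{\tilde z}_t\le1/4$,
\begin{equation}\label{eq:softmax}
\nm{\phi(z)-\phi(\tilde z)}_t\le C\nm{z-\tilde z}_t,\qquad
\nm{\Psi(z)-\Psi(\tilde z)}_t\le C(\nm z_t+\nm{\tilde z}_t)\nm{z-\tilde z}_t .
\end{equation}
Assume $\tau\ge4B_2$. For $z,\tilde z\in\cZ$ and $t\le\delta$, Lemma~\ref{lem:calc}(i) and
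\eqref{eq:softmax} give
\begin{equation}\label{eq:GR}
\nm{G_z-G_{\tilde z}}_t+\nm{R_z-R_{\tilde z}}_t\le\frac C\tau\nm{z-\tilde z}_t .
\end{equation}
In $R_z$, the factor $\tau$ in front of the entropy is compensated by the quadratic bound on $\Psi$.
Take $\tilde z=0$, for which $G_0=F_\rf$, and use \eqref{eq:scale}. For large $\tau$ and every
$z\in\cZ$, we obtain
\begin{equation}\label{eq:contr}
[G_z]_t\le\lambda_1t\quad(t\le\delta),\qquad\nm{R_z}_\delta\le4M+1 .
\end{equation}

\begin{lemma}\label{lem:est}
For $v,\tilde v\in\cV$ and $z,\tilde z\in\cZ$, we have $T(v,z)\in\cV$, $\Lambda(v,z)\in\cZ$, and
\begin{align}
[T(v,z)-T(\tilde v,\tilde z)]_s&\le\lambda_1[v-\tilde v]_s+(C/\tau)\nm{z-\tilde z}_s,\label{eq:E1}\\
\|T(v,z)-T(\tilde v,\tilde z)\|_\infty&\le\gamma\|v-\tilde v\|_\infty+(C/\tau)\nm{z-\tilde z}_s,\label{eq:E2}\\
\nm{\Lambda(v,z)-\Lambda(\tilde v,\tilde z)}_s&\le C[v-\tilde v]_s+(C/\tau)\nm{z-\tilde z}_s.\label{eq:E3}
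\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:contr}, Lemma~\ref{lem:calc}(ii) and \eqref{eq:scale}, we have
$[T(v,z)]_\delta\le4M+1+\lambda_1B_1=B_1$. By parts (ii) and (iii) of the same lemma,
\[
\nm{Dv\circ G_z}_\delta\le\nm{Dv}_{\lambda_1\delta}\le\frac{B_1}{\delta(1-q\lambda_1)} .
\]
The pairing between $Dv$ and $p-e$ in \eqref{eq:L} has norm at most $M$, and
$\nm{p-e}_\delta\le3M$. Hence $\nm{\Lambda(v,z)}_\delta\le B_2$.

For the differences, first change $v$. The same arguments at radius $s$ give
\[
[(v-\tilde v)\circ G_z]_s\le\lambda_1[v-\tilde v]_s,\qquad
\nm{D(v-\tilde v)\circ G_z}_s\le\frac{[v-\tilde v]_s}{s(1-q\lambda_1)} .
\]
Next change $z$. The maps $G^u=uG_z+(1-u)G_{\tilde z}$, for $u\in[0,1]$, send $\bar S$ to itself and
satisfy $[G^u]_s\le\lambda_1s$. For smooth $f$,
\[
f\circ G_z-f\circ G_{\tilde z}=\int_0^1(Df\circ G^u)[G_z-G_{\tilde z}]\,du .
\]
By \eqref{eq:GR}, the norm of this difference at radius $s$ is at most
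$(C/\tau)\nm{Df}_{\lambda_1s}\nm{z-\tilde z}_s$. We use this for $f=\tilde v$ and $f=D\tilde v$. We already
know that $\nm{D\tilde v}_{\lambda_1s}\le C$. For the second derivative, let $t$ be the midpoint of
$(\lambda_1\delta,\delta/q)$. Since $q\lambda_1s=\lambda_1\delta$, two applications of
Lemma~\ref{lem:calc}(iii) give
\[
\nm{D^2\tilde v}_{\lambda_1s}\le\frac{[\tilde v]_\delta}{(t-\lambda_1\delta)(\delta-qt)}\le C .
\]
Together with \eqref{eq:GR}, these bounds prove \eqref{eq:E1}--\eqref{eq:E3}.
\end{proof}

\subsection{Stage games and convergence}

Let $v\in\cV$. For large $\tau$, \eqref{eq:E3} makes $\Lambda(v,\cdot)$ a $\frac12$-contraction of the
complete space $(\cZ,\nm\cdot_s)$. Its fixed point $z[v]$ satisfies
\begin{equation}\label{eq:zv}
\nm{z[v]-z[\tilde v]}_s\le C[v-\tilde v]_s .
\end{equation}

\begin{lemma}\label{lem:stage}
For $v\in\cV$ and $\mu\in\bar S$, the profile $\bpi_{z[v]}(\mu)$ is the only equilibrium of
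$\Gamma(\mu,v)$, pure or mixed.
\end{lemma}

\begin{proof}
Move $\alpha^i$ along a segment with direction $h$, and put $\ell=\sum_x\mu^i(x)\|h(\cdot|x)\|_1$. The next
state moves affinely, with speed at most $\ell$ in $\|\cdot\|$. Since $v\in\cV$, we have $\|D^2v\|\le C$. So
the continuation value has second derivative at most $C\ell^2$. By the Cauchy--Schwarz inequality, the
entropy cost has second derivative
\[
\tau\sum_x\mu^i(x)\sum_{a:\,h(a|x)\ne0}\frac{h(a|x)^2}{\alpha^i(a|x)}
\ge\tau\sum_x\mu^i(x)\|h(\cdot|x)\|_1^2\ge\tau\ell^2 .
\]
For $\tau>C$, each payoff is therefore strictly concave in the player's own action. This remains true after
averaging over mixed strategies of the opponents. Hence every equilibrium is pure.

The entropy has infinite slope at the boundary, so best responses have full support at occupied states. The
first-order conditions are necessary and sufficient. With $\nu=\bar F(\mu,\alpha)$, they read
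\[
\alpha^i(a|x)\propto\pi^i_\rf(a|x)\exp\Big(\frac1\tau\Big(r^i(x,a,\mu)
+\gamma Dv^i(\nu)\big[\iota_i(p^i(\cdot|x,a,\mu)-e^i)\big]\Big)\Big)
\]
at occupied states $x$. They hold for $\bpi_{z[v]}(\mu)$ because $z[v]=\Lambda(v,z[v])$. Denote by
$\alpha(\nu)$ the profile defined by the right-hand side. The map $\nu\mapsto\bar F(\mu,\alpha(\nu))$ is
$(C/\tau)$-Lipschitz. For large $\tau$ it has only one fixed point, which proves uniqueness.
\end{proof}

By induction from $v_0=0$, Nash value iteration is given by $\bpi_n=\bpi_{z[v_n]}$ and
$v_{n+1}=T(v_n,z[v_n])\in\cV$. This proves (i).

Let $\theta=(1+\lambda_1)/2$. For large $\tau$, \eqref{eq:E1} and \eqref{eq:zv} give
$[v_{n+1}-v_n]_s\le B_1\theta^n$. Then \eqref{eq:E2} gives
\[
\|v_{n+2}-v_{n+1}\|_\infty\le\gamma\|v_{n+1}-v_n\|_\infty+C\theta^n,
\]
so these increments are summable as well. Hence $v_n$ converges in $\nm\cdot_s$ to some $v_*\in\cV$. With
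$z_*=z[v_*]$, we have $v_*=T(v_*,z_*)$ and $\nm{z[v_n]-z_*}_s\le C\theta^n$. By Lemma~\ref{lem:stage} and
\ref{F2} with $\eta=0$, the profile $\bpi_*=\bpi_{z_*}$ is an equilibrium with value $v_*$. Property (iii)
follows from $v_*\in\cV$, $z_*\in\cZ$ and \eqref{eq:softmax}.

Finally, let $z\in\cZ$. Replacing $\bpi_*$ by $\bpi_z$ for any set of players changes each payoff $Q^i_{v_*}$ by
at most $C\nm{z-z_*}_s$. This follows from \eqref{eq:GR} and $\|Dv_*\|\le C$, because the $j$-th block of
$\bar F$ depends on the actions only through $\alpha^j$. Thus
\begin{equation}\label{eq:expl}
(v_*,\bpi_z)\text{ satisfies \ref{F2} with }\eta=C\nm{z-z_*}_s .
\end{equation}
Taking $z=z[v_n]$ completes the proof of (ii).\qed

\section{Proofs for computation, learning and finite coalitions}\label{app:algo}

We use the cheap gradient principle~\cite{baur,gw}: from a program of size $\ell$ for a scalar function,
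reverse-mode differentiation builds, in time $O(\ell)$, a program of size $O(\ell)$ for its full gradient. The
constants are absolute. A program defines a smooth function in a neighborhood of $\bar S$, and we use its
derivatives only along $E$.

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
By Lemma~\ref{lem:est}, $w_n\in\cV$ and $z_n\in\cZ$ for all $n$. Put $u_n=[w_n-v_*]_s$ and
$\zeta_n=\nm{z_n-z_*}_s$. Applying \eqref{eq:E1} $K$ times and \eqref{eq:E3} once gives
\[
u_{n+1}\le\lambda_1^Ku_n+\frac C\tau\zeta_n,\qquad\zeta_{n+1}\le Cu_{n+1}+\frac C\tau\zeta_n .
\]
So there is a constant $C_1$ with
\begin{equation}\label{eq:err}
\zeta_n\le(B_1+B_2)\big(C_1(\lambda_1^K+1/\tau)\big)^n .
\end{equation}

Let $\ell_n$ be $L$ plus the sizes of the programs for $w_n$ and $z_n$. Since $L$ counts the outputs of the model,
$L\ge\sum_i|S^i|^2|A^i|$ and $\ell_0=O(L)$. Given $z_n(\mu)$, we can compute $R_{z_n}(\mu)$ and $G_{z_n}(\mu)$ with
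$O(L)$ gates. Writing $G^t$ for the $t$-th iterate of $G$, we have
\[
w_{n+1}=\sum_{t<K}\gamma^tR_{z_n}\circ G_{z_n}^t+\gamma^Kw_n\circ G_{z_n}^K .
\]
So $w_{n+1}$ has a program of size $O(K\ell_n)$. Computing $z_{n+1}$ requires the gradients of its $m$ components at
one point. Hence $\ell_{n+1}\le C_2mK\ell_n$ for an absolute constant $C_2\ge2$. The output size and the total
construction time are $O(L(C_2mK)^{n_*})$.

By \eqref{eq:expl}, it suffices to reach $\zeta_{n_*}\le(1-\gamma)\varepsilon/C$. For the first bound, choose a constant
$K$ with $C_1\lambda_1^K\le1/4$, and assume $\tau\ge4C_1$. By \eqref{eq:err}, we can take
$n_*=\lceil\log_2(C/((1-\gamma)\varepsilon))\rceil$.

For the second bound, choose $K=O(\log(2m))$ with $C_1\lambda_1^K\le1/(2C_2mK)$, and assume also that
$\tau\ge2C_1C_2mK$. Then $\zeta_n\le C(C_2mK)^{-n}$. Let $n_*$ be the first $n$ for which this bound reaches the target.
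Then $(C_2mK)^{n_*}\le CmK/((1-\gamma)\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
Here constants may depend on $m$. There are $d$ tuples $(i,x,a,\mu)$ in which $\mu$ is a vertex of $\bar S$. Query each of
them $\lceil C\eta^{-2}(\max_i|S^i|+\log(d/\beta))\rceil$ times. Apply Hoeffding's inequality, with a union bound over the
tuples and over the subsets of $S^i$. With probability at least $1-\beta$, all empirical rewards are then accurate to
$\eta$, and all empirical kernels are accurate to $\eta$ in $\ell^1$. Extend the estimates multi-affinely to $\bar S$. This
defines a model with a program of size $O(d\max_i|S^i|)$.

If a multi-affine map $f$ is bounded by $\eta$ at the vertices, then $\|D^kf\|\le k!\binom mk\eta$ on $\bar S$. So the
derivative of the reference dynamics changes by at most $M(1+m)\eta$ in the norm $|\cdot|$. For $\eta$ below a constant, the
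estimated model therefore belongs to $\cG(1,(1+\lambda)/2,2M)$.

Run Algorithm~1 on the estimated model, and let $\hat v_*$ be its equilibrium value. By \eqref{eq:expl}, we can ensure that
$\hat v_*$ and the output satisfy \ref{F2} in that model with error $\eta$. Since $\|D\hat v_*\|\le C$, passing to the true
model changes each stage payoff by at most $C\eta$. Thus \ref{F2} holds in the true model with error $C\eta$. Take
$\eta=(1-\gamma)\varepsilon/C$ with $C$ large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Condition on the history up to a given time, and let $\mu$ be the current empirical state. Let $\alpha^i(\cdot|x)$ be the
average action distribution of the agents of the deviating coalition $i$ who are in state $x$. By convexity of the relative
entropy, its expected reward is at most $\bar r^i(\mu,\alpha^i)$, with equality if it follows $\pi^i_*$. The next empirical
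state $\mu'$ has mean $\nu=\bar F(\mu,\alpha^i,\bpi_*^{-i}(\mu))$.

The state $\mu'$ is a sum of independent contributions, one for each agent. Replace these by their means, one at a time. All
intermediate points lie in $\bar S$. In each replacement, the first-order Taylor term of $v^i_*$ has mean zero. For an agent of
coalition $j$, the remainder is at most $\frac12\|D^2v_*\|(2/N_j)^2$. Therefore
\[
|\EE v^i_*(\mu')-v^i_*(\nu)|\le\eta:=C\sum_jN_j^{-1}.
\]
By Lemma~\ref{lem:stage}, the expected reward plus $\gamma\EE v^i_*(\mu')$ is at most $v^i_*(\mu)+\eta$. It is at least
$v^i_*(\mu)-\eta$ if the coalition follows $\pi^i_*$. Summing over time bounds the gain by $2\eta/(1-\gamma)$.
\end{proof}

\section{Analysis of Example 1}\label{app:chain}

We prove Theorem~\ref{thm:main}(b). By convexity, a coalition with mean action $a\in[-1,1]$ pays an entropy cost of at least
$\tau H(a)$, where
\[
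H(a)=\tfrac{1+a}2\log(1+a)+\tfrac{1-a}2\log(1-a),\qquad H'=\operatorname{artanh},\qquad
\tfrac12a^2\le H(a)\le a^2 .
\]
Equality holds when the same action distribution is used at all occupied states. Whenever its continuation value depends on its
action only through the mean, a player in a stage game therefore chooses $a\in[-1,1]$ at cost $\tau H(a)$. The optimum is
interior, since $H'$ is infinite at $\pm1$.

\paragraph{Step 1: The model belongs to the class.}
For two-state coalitions, the $\ell^1$ distance between distributions is the difference of their means. So $F_\rf$ is
$\lambda$-Lipschitz for $\|\cdot\|$, and the kernels are affine with derivative at most $\lambda$. Using $e^{-n}n^k\le k!$ and
$(n-k)(n-k+1)\ge0$, we get for every $k\ge0$
\[
\|g^{(k)}\|_\infty=e^{-n}n^k\,\lambda^{(n-k)(n-k+1)/2}\,\lambda^{-k(k-1)/2}\le k!\,q^{k(k-1)/2},
\]
because $q\ge1/\lambda$. By the Leibniz rule, the $k$-th derivative of $c_0\,g(x_0)$ is at most twice this bound. The other
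rewards are linear, with values and derivatives bounded by $1$. Hence the model is in $\cG(q,\lambda,2)$.

\paragraph{Step 2: Backward induction.}
For $0\le j\le n$, let $X_j$ be the compact set of states with $c_j=\lambda^{n-j}$ and $c_k=0$ for $k\ne j$. Let $X_{-1}$ be the
set where all $c_k$ vanish. Whatever the actions, $X_j$ is mapped into $X_{j-1}$, and $X_{-1}$ is mapped into itself. Define smooth
functions on $\RR$ by
\begin{equation}\label{eq:u}
u_0=\lambda^ng,\qquad u_{j+1}(x)=2\gamma b\tanh\big(\gamma b\,u_j'(\lambda x)/\tau\big).
\end{equation}
We define $V_j$ on $X_j$ recursively. It will vanish for the clocks and have the form
\begin{equation}\label{eq:shape}
V_j^{k,\sigma}=\sigma d_{k-1}+w_j^{k,\sigma}(x_j),\qquad w_j^{j,\sigma}=\sigma u_j,\qquad w_j^{k,\sigma}=0\ \ (k>j),
\end{equation}
with continuous functions $w_j^{k,\sigma}$. Let $V_0$ be the vector of current rewards on $X_0$, which has this form.

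Let $j<n$ and $\mu\in X_{j+1}$, and consider a pure equilibrium of $\Gamma(\mu,V_j)$. By \eqref{eq:dyn1} and \eqref{eq:shape}, a
coalition outside pair $j$ cannot affect its own continuation value. It therefore plays the reference policy. Up to terms that do
not depend on the actions of pair $j$, coalition $(j,\sigma)$ receives
\begin{equation}\label{eq:pair}
\sigma\gamma\,u_j\big(\lambda x_{j+1}+b(a^{j,+}+a^{j,-})\big)-\tau H(a^{j,\sigma}).
\end{equation}
The two first-order conditions give $H'(a^{j,+})=-H'(a^{j,-})$, so $a^{j,+}+a^{j,-}=0$. Hence
\begin{equation}\label{eq:cand}
a^{j,\sigma}=\sigma\tanh\big(\gamma b\,u_j'(\lambda x_{j+1})/\tau\big).
\end{equation}
There is thus exactly one candidate for a pure equilibrium. Let $V_{j+1}(\mu)$ be its payoff vector, whether or not it is an
equilibrium. Under this candidate, $x_j'=\lambda x_{j+1}$, $d_k'=0$ for $k\ne j$, and $\gamma d_j'=u_{j+1}(x_{j+1})$. Also $c_0=0$ on
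$X_{j+1}$. So $V_{j+1}$ has the form \eqref{eq:shape}.

\paragraph{Step 3: Some stage game has no pure equilibrium.}
Suppose, for a contradiction, that
\begin{equation}\label{eq:hyp}
\Gamma(\mu,V_j)\text{ has a pure equilibrium for all }0\le j<n\text{ and }\mu\in X_{j+1}.
\end{equation}
Put $h_j=\pi/(\omega\lambda^j)$ and $A_j=\max|u_j|$. By \eqref{eq:param}, $h_j\le\pi/n\le b$ for $j\le n$. By \eqref{eq:u},
$u_j(x+h_j)=-u_j(x)$ for all $x$.

Fix $j<n$. The minimum $-A_j$ of $u_j$ is attained in $[-h_j,h_j]$, and $h_j=\lambda h_{j+1}\le\lambda$. So there is $\mu\in X_{j+1}$
with $u_j(\lambda x_{j+1})=-A_j$. At this state, \eqref{eq:cand} gives $a^{j,\pm}=0$. If $(j,+)$ deviates to $h_j/b\le1$, then by
\eqref{eq:pair} it gains at least $2\gamma A_j-\tau h_j^2/b^2$. This gain cannot be positive. Therefore
\[
t_j:=\frac{2\gamma bA_j}{\tau h_j}\le\frac{h_j}b\le1 .
\]
By the mean value theorem, $\max|u_j'|\ge2A_j/h_j$. Since $\tanh t\ge t/2$ on $[0,1]$, \eqref{eq:u} gives
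\[
A_{j+1}\ge2\gamma b\tanh t_j\ge\gamma b\,t_j=\kappa\,\omega\lambda^jA_j .
\]
Multiplying these inequalities and using \eqref{eq:param}, we obtain
\[
A_n\ge\lambda^nA\,\kappa^n\omega^n\lambda^{n(n-1)/2}=\Big(\frac{\kappa\lambda n}e\Big)^n>1 .
\]
But $A_n\le2\gamma b<1$ by \eqref{eq:u}. Hence \eqref{eq:hyp} is false.

The first Nash iterate $v_1$ is the vector of current rewards, so it equals $V_0$ on $X_0$. By Step~2, $v_{j+1}=V_j$ on $X_j$ for as
long as the iteration is defined. By Step~3, the iteration breaks down.

\paragraph{Step 4: The exploitability is bounded away from zero.}
Suppose that $\cE(\bpi_l)\to0$ for some sequence of profiles. Consider first initial states in $Y=X_{-1}\cup X_0$. The clocks and
pair $0$ receive no rewards after the first step, whatever they do, and their current rewards do not depend on their actions. They can
save all entropy costs by playing the reference policy. So their discounted entropy costs are at most $\cE(\bpi_l)$. In particular,
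the mean actions of pair $0$ tend to zero uniformly on $Y$.

Suppose that the mean actions of pair $k-1$ tend to zero uniformly on $Y$. By \eqref{eq:dyn1}, the rewards of pair $k$ after the first
step then tend to zero uniformly, whatever it does. The same comparison with the reference policy shows that its discounted entropy
costs, and hence its mean actions, tend to zero uniformly on $Y$. By induction on $k$, we get $v_{\bpi_l}\to V_0$ uniformly on $X_0$.

Now let $j<n$, and assume that $v_{\bpi_l}\to V_j$ uniformly on $X_j$. Let $\mu_l\to\mu$ in $X_{j+1}$. By \ref{F1} and the joint
continuity of $Q_{V_j}$, every limit point of $\bpi_l(\mu_l)$ is a pure equilibrium of $\Gamma(\mu,V_j)$. So this game has a pure
equilibrium, and Step~2 gives $v_{\bpi_l}(\mu_l)\to V_{j+1}(\mu)$. Since $X_{j+1}$ is compact and $V_{j+1}$ is continuous,
$v_{\bpi_l}\to V_{j+1}$ uniformly on $X_{j+1}$. Induction on $j$ gives \eqref{eq:hyp}, which contradicts Step~3.\qed

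\section{Analysis of Example 2}\label{app:smooth}

We prove Theorem~\ref{thm:smooth}. Under the reference policy, the next state is drawn from a fixed distribution with probability
$1-\lambda$. Hence $F_\rf$ is $\lambda$-Lipschitz for $\|\cdot\|$.

\paragraph{Step 1: The rewards.}
For $n\ge2$, let $J_n$ be a compact interval with nonempty interior in $(2^{-n-1},2^{-n})$. Choose smooth functions
$\chi_n,\psi_n:[0,1]^2\to[0,1]$ supported in
\[
\{c:\ c^+>\lambda^{n+1},\ \ 2^{-n-1}<c^-/c^+<2^{-n}\},
\]
with the following properties on the rays whose slope $c^-/c^+$ lies in $J_n$:
\begin{itemize}[itemsep=0pt]
\item $\chi_n=1$ when $c^+\in\{1,\lambda,\dots,\lambda^n\}$;
\item $\psi_n=0$ when $c^+\in\{1,\lambda,\dots,\lambda^{n-1}\}$;
\item at $c^+=\lambda^n$, the function $\psi_n$ takes every value in $[0,1]$ as the slope ranges over $J_n$.
\end{itemize}
Products of a function of $c^+$ and a function of the slope will do. Fix $\eta_n>0$ so small that $\eta_n\chi_n(c)y^{-\sigma}$ has
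$C^{n-1}$ norm at most $2^{-n}$. For all large $\omega_n$, the same bound holds for $\omega_n^{-n}\psi_n(c)\sin(\omega_nx)$. The series
\eqref{eq:rew2} is then $C^\infty$.

Let $P_n=[1/n,n]\times[1/n,1-1/n]$. These sets cover $(0,\infty)\times(0,1)$. It suffices to show that, if $\omega_n$ is large enough,
there is no equilibrium for any $(\tau,\gamma)\in P_n$, whatever the other terms of the series are.

Fix $n$, and write $\eta=\eta_n$, $\omega=\omega_n$ and $\epsilon=1/\omega$. Put
\[
\beta_j=\prod_{l=0}^{j-1}\Big(-\frac{\gamma^2\eta b\lambda^l}\tau\Big).
\]
Choose $B>0$, independently of $\omega$, such that
\begin{equation}\label{eq:B}
2\gamma B|\beta_{n-1}|\ge\frac{\tau\pi^2}{b^2\lambda^{2n-2}}+1\qquad\text{on }P_n .
\end{equation}
Below, all $O(\cdot)$ bounds are uniform on $P_n$ as $\epsilon\to0$. For $\epsilon\le1/B$, choose a ray with slope in $J_n$ on which
$\psi_n=B\epsilon$ at $c^+=\lambda^n$. For $0\le j\le n$, let $X_j$ be the set of states for which $c$ lies on this ray and
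$c^+=\lambda^{n-j}$. Whatever the actions, $X_{j+1}$ is mapped into $X_j$. After $X_0$, all rewards vanish forever.

\paragraph{Step 2: Backward induction.}
Suppose that an equilibrium exists, and let $v$ be its value. After $X_0$ the value is zero, since it is at most zero and the reference
policy guarantees zero. We claim that, for $0\le j\le n-1$,
\begin{equation}\label{eq:W}
v^\sigma=\eta\,y^{-\sigma}+\epsilon^{n+1-j}\,W_j^\sigma(\omega\lambda^jx)\qquad\text{on }X_j .
\end{equation}
Here $W_j^\sigma(\vartheta)$ is $2\pi$-periodic, does not depend on the equilibrium, and is jointly smooth in
$(\vartheta,\epsilon,\tau,\gamma)\in\RR\times[0,\epsilon_0]\times P_n$ for some $\epsilon_0>0$. Moreover,
\begin{equation}\label{eq:W0}
W_j^\sigma=\sigma B\beta_j\sin^{(j)}\qquad\text{at }\epsilon=0 .
\end{equation}
For $j=0$, the claim holds with $W_0^\sigma=\sigma B\sin$.

Assume the claim for $j$, and consider a state in $X_{j+1}$. Put $\vartheta=\omega\lambda^{j+1}x$. By \eqref{eq:dyn2}, the stage payoff of
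$\sigma$, as a function of the mean actions, is
\begin{equation}\label{eq:pay2}
\eta y^{-\sigma}+\gamma\eta\,a^{-\sigma}+\gamma\epsilon^{n+1-j}W_j^\sigma(\hat\vartheta)-\tau H(a^\sigma),\qquad
\hat\vartheta=\vartheta+b\omega\lambda^j(a^++a^-).
\end{equation}
By \ref{F1}, the equilibrium actions satisfy the first-order conditions
\begin{equation}\label{eq:foc2}
a^\sigma=\tanh\big(\epsilon^{n-j}\gamma b\lambda^j\,(W_j^\sigma)'(\hat\vartheta)/\tau\big).
\end{equation}
Let $j\le n-2$, and write $a^\sigma=\epsilon^{n-j}s^\sigma$. Then \eqref{eq:foc2} becomes
\[
s^\sigma=\epsilon^{-(n-j)}\tanh\big(\epsilon^{n-j}\gamma b\lambda^j\,(W_j^\sigma)'(\hat\vartheta)/\tau\big),\qquad
\hat\vartheta=\vartheta+b\lambda^j\epsilon^{n-j-1}(s^++s^-).
\]
The right-hand side extends smoothly to $\epsilon=0$. Since $n-j-1\ge1$, it is $O(\epsilon)$-Lipschitz in $(s^+,s^-)\in\RR^2$. For small
$\epsilon$, there is therefore exactly one solution. It is periodic in $\vartheta$ by uniqueness, and jointly smooth by the implicit function
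theorem. Substituting it in \eqref{eq:pay2} gives \eqref{eq:W} for $j+1$, with
\[
W_{j+1}^\sigma(\vartheta)=\gamma\eta\,s^{-\sigma}+\gamma\epsilon\,W_j^\sigma(\hat\vartheta)
-\tau\epsilon^{-(n-j)}H(\epsilon^{n-j}s^\sigma).
\]
The last two terms are smooth and vanish at $\epsilon=0$. At $\epsilon=0$ we also have
$s^\sigma=\sigma\gamma b\lambda^jB\beta_j\sin^{(j+1)}(\vartheta)/\tau$. This gives \eqref{eq:W0} for $j+1$, and the claim follows.

\paragraph{Step 3: A profitable deviation.}
Now take $j=n-1$, and let $U=B\beta_{n-1}\sin^{(n-1)}$. By Step~2, $W_{n-1}^\sigma=\sigma U+O(\epsilon)$ in $C^1$. If $\omega\lambda^n\ge\pi$,
there is a state in $X_n$ at which $\vartheta=\omega\lambda^nx$ minimizes $U$. At that state, \eqref{eq:foc2} reads
\[
a^\sigma=\tanh\big(\epsilon\gamma b\lambda^{n-1}(\sigma U'(\hat\vartheta)+O(\epsilon))/\tau\big).
\]
Since $\tanh$ is odd and Lipschitz, $a^++a^-=O(\epsilon^2)$. Hence $\hat\vartheta=\vartheta+O(\epsilon)$ and $U'(\hat\vartheta)=O(\epsilon)$, and so
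$a^\pm=O(\epsilon^2)$.

Let coalition $+$ add $\pi\epsilon/(b\lambda^{n-1})$ to its mean action. This is feasible for small $\epsilon$, and it shifts $\hat\vartheta$ by
$\pi$. By \eqref{eq:pay2}, the bound $H(a)\le a^2$ and \eqref{eq:B}, its gain is at least
\[
\epsilon^2\Big(2\gamma B|\beta_{n-1}|-\frac{\tau\pi^2}{b^2\lambda^{2n-2}}-O(\epsilon)\Big)\ge\epsilon^2(1-O(\epsilon)).
\]
For large $\omega_n$, this is positive for all $(\tau,\gamma)\in P_n$, which contradicts \ref{F1}.\qed

\end{document}
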